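# Small Divisors in Weakly Disordered Fibonacci Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far perturbation theory can be carried for a Fibonacci sequence with rare errors. An error replaces the usual recursion by $x_{n+1}=tx_n+x_{n-1}$. It occurs with probability $\epsilon$, either at every step or at every second step. Apart from countably many resonant values of $t$, the Lyapunov exponent has an expansion to all orders in $\epsilon$, which converges for small $\epsilon$ when $t\notin[-4,0]$. Inside this interval the series diverges for Baire-generic $t$, and we construct $t$ for which every coefficient exceeds an arbitrary prescribed bound in magnitude. When errors are confined to every second step, the series nevertheless has a positive radius of convergence for all $t$ outside a set of Hausdorff dimension zero. The method also gives convergent low-density expansions for the Anderson–Bernoulli chain at almost every energy outside the band, and for a hyperbolic matrix in $SL_2(\mathbb R)$ with almost every impurity matrix.

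---

The Fibonacci numbers grow like powers of the golden ratio $\lambda=(1+\sqrt5)/2$, and occasional mistakes in the recursion change this rate. Prompted by irregular spiral counts in sunflowers, Ben-Naim and Krapivsky [1] let a faulty rule act with a small probability $\epsilon$. For an index shift they found the first-order correction to the Lyapunov exponent. For a doubling rule, which they solved exactly, they noted that the exponent has a power series whose $n$th coefficient accounts for $n$ errors.

General theory does not tell us whether such a series converges for other rules. Following work of Ruelle on positive matrices [2], Peres proved that a simple top exponent of finitely many invertible matrices is analytic in their probabilities, provided these are all positive [3]; see [4,5] for recent extensions. Weak disorder is the excluded boundary case, where the exponent can even be discontinuous [6]. Expansions in the density of impurities, and the role of impurity clusters, go back to Lifshitz [7]. The rigorous results we know of are asymptotic. Klopp expands the density of states as a distribution [8], and Schulz-Baldes obtains the leading order of the exponent inside the band [9].

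We show that convergence is a small-divisor problem, with a dichotomy like the one found by Cremer and Siegel for the linearization of analytic maps [10,11]. Fix a real number $t$ and a period $d\in\{1,2\}$. The steps $n=dj$ are called *trials*. At each trial, independently,

$$
x_{n+1}=\begin{cases}x_n+x_{n-1}&\text{prob}\quad 1-\epsilon,\\ t\,x_n+x_{n-1}&\text{prob}\quad \epsilon.\end{cases}\tag{1}
$$

All other steps follow the normal rule. The Lyapunov exponent $\beta(\epsilon)$ is the exponential growth rate per trial of the vector $(x_n,x_{n-1})$, so $\beta_0=\beta(0)=d\ln\lambda$. We call $t$ *resonant* if some finite pattern of errors turns the growing solution $\lambda^n$ into a decaying one. There are countably many resonant values, all in $[-4,0]$. We prove three results about the series

$$
\beta(\epsilon)\sim\beta_0+\beta_1\epsilon+\beta_2\epsilon^2+\cdots.\tag{2}
$$

**(I)** *For $d=1,2$ and nonresonant $t$, the expansion (2) is asymptotic to all orders. For $t\notin[-4,0]$ it converges to $\beta(\epsilon)$ for small $\epsilon$.*

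**(II)** *For $d=1,2$ and any positive sequence $c_n$, there is a nonresonant $t\in(-4,0)$ such that*

$$
\beta_n<-c_n\qquad\text{for every } n\ge1.\tag{3}
$$

*The nonresonant $t$ for which this inequality holds for all large $n$ are dense in $[-4,0]$. Those for which it holds infinitely often contain a dense $G_\delta$ subset of $[-4,0]$.*

**(III)** *For $d=2$ and all $t$ outside a set of Hausdorff dimension zero, the series (2) converges to $\beta(\epsilon)$ on an interval $0\le\epsilon<\epsilon_0(t)$.*

The third result is the deepest. For $d=1$ we do not prove its analogue, and obtain only $|\beta_n|\le(Cn\ln^2n)^n$ for $n\ge2$, with $C=C(t)$, outside a set of dimension zero.

We begin with the effect of finitely many errors. The case $t=1$ is trivial, so assume $t\ne1$, and put

$$
q=(-\lambda^{-2})^d,\qquad s=(t-1)/\sqrt5 .
$$

Let $S\subset\mathbb Z$ be a finite set of trials, with diameter $\ell(S)$. Start from $x_n=\lambda^n$, make errors exactly at $S$, and define the *amplitude* $a(S)=\lim_{n\to\infty}x_n/\lambda^n$. Resonance means that some amplitude vanishes.

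An error at trial $i$ adds $(t-1)x_{di}F_{n-di}$ to each later element $x_n$, where $F_k$ is the $k$th Fibonacci number. By Binet's formula, $u_j=x_{dj}/\lambda^{dj}$ satisfies $u_j=1+s\sum_{i\in S,\,i<j}(1-q^{j-i})u_i$. Iteration gives

$$
a(S)=\sum_{T\subset S}s^{|T|}\prod_{k}(1-q^k)=\det(I+sK_S),\tag{4}
$$

where $k$ runs over the gaps between consecutive elements of $T$. Here $K_S$ is the restriction to $S$ of the matrix

$$
K(i,j)=\begin{cases}\lambda^{-d(i-j)}&i\ge j,\\ (-\lambda)^{-d(j-i)}&i\le j.\end{cases}
$$

To check the second equality, subtract from the last row of $K_T$ a multiple of the preceding row. Only the diagonal entry $1-q^k$ survives, so by induction $\det K_T=\prod(1-q^k)$.

For $d=2$ the matrix $K$ is symmetric, and its Fourier symbol has range $[1/\sqrt5,\sqrt5]$. For $d=1$ its symmetric part consists of two copies of the $d=2$ matrix, on the even and on the odd sites. In both cases the eigenvalues $\kappa$ of $K_S$ have real part in $[1/\sqrt5,\sqrt5]$. The resonances are the real numbers of the form $t=1-\sqrt5/\kappa$. They therefore lie in $[-4,0]$, and

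$$
|a(S)|\ge c(t)^{|S|}\quad\text{with } c(t)>0,\qquad t\notin[-4,0].\tag{5}
$$

The resonances are dense in $[-4,0]$. Indeed, for $d=2$, truncated plane waves are approximate eigenvectors of $K_{\{1,\dots,m\}}$, so every point of $[1/\sqrt5,\sqrt5]$ is a limit of eigenvalues. For $d=1$, sets of even sites give the same matrices.

It is also useful to view the amplitude as a matrix element. Divide the transfer matrices from one trial to the next by $\lambda^d$, and use the eigenbasis of the Fibonacci matrix. A normal trial becomes $A$ and an error becomes $B$, where

$$
A=\operatorname{diag}(1,q),\quad 0<|q|<1,\qquad \det B\ne0,\qquad B_{12}B_{21}\ne0.\tag{6}
$$

The entries of $B$ are real affine functions of $t$. If $W$ is the product over any stretch of trials containing $S$, then $a(S)=W_{11}$. Comparing with (4) for two errors gives $B_{12}B_{21}=-s^2q$, which verifies the last condition in (6).

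The two matrices have no common invariant line. By a theorem of Furstenberg and Kifer [12], for $0<\epsilon<1$ every fixed nonzero vector then grows almost surely at the same rate as the norm of the random product. This rate is $\beta-\beta_0$.

The derivation of (I) below uses only (5) and (6). We use the maximum norm, and $C$ denotes constants that are locally uniform in $t$.

Let $f(S)=\ln|a(S)|$. The connected weights and the coefficients of the series are

$$
U(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}f(T),\qquad \beta_n=\sum_{|S|=n,\ \min S=0}U(S).\tag{7}
$$

Inclusion–exclusion gives $f(S)=\sum_{T\subset S}U(T)$. For the rule (1), the first two coefficients are

$$
\beta_1=\ln|1+s|,\qquad \beta_2=\sum_{k\ge1}\ln\left|1-\frac{s^2q^k}{(1+s)^2}\right|.
$$

To control (7), we use a cancellation of the kind that underlies the avalanche principle [13]. Let $S$ have $n\ge2$ elements and endpoints $0$ and $\ell$. For $T\subset S^\circ=S\setminus\{0,\ell\}$, let $W$ be the product over the trials $1,\dots,\ell-1$ with errors at $T$. The four amplitudes obtained by adding or omitting each endpoint are the entries of $XWY$. Here $X$ has rows $e_1^{\mathsf T},e_1^{\mathsf T}B$, and $Y$ has columns $e_1,Be_1$. Taking determinants,

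$$
a(T)\,a(T\cup\{0,\ell\})-a(T\cup\{0\})\,a(T\cup\{\ell\})=B_{12}B_{21}(\det B)^{|T|}q^{\ell-1-|T|}.\tag{8}
$$

The right side is at most $C^n|q|^\ell$ in magnitude. Grouping the terms of (7) in fours gives

$$
U(S)=\sum_{T\subset S^\circ}(-1)^{|S^\circ\setminus T|}\ln\left|\frac{a(T)\,a(T\cup\{0,\ell\})}{a(T\cup\{0\})\,a(T\cup\{\ell\})}\right|.\tag{9}
$$

Since $\big|\ln|x/y|\big|\le|x-y|/\min(|x|,|y|)$, we obtain

$$
|U(S)|\le C^n\,\mu(S)^{-2}\,|q|^{\ell(S)},\qquad \mu(S)=\min_{T\subset S}|a(T)|.\tag{10}
$$

The amplitudes are thus the small divisors of the problem.

Let $\mu_n=\inf_{|S|\le n}|a(S)|$. An amplitude with $m$ errors extends continuously, jointly with $t$, to the compact set of gaps $\{1,2,\dots,\infty\}^{m-1}$. At an infinite gap it factorizes into amplitudes with fewer errors, because $A^k\to e_1e_1^{\mathsf T}$. Hence $\mu_n$ is continuous in $t$, and it is positive unless an amplitude with at most $n$ errors vanishes. By (10), the sum defining $\beta_n$ converges absolutely and is continuous on the open set $O_n=\{t:\mu_n>0\}$.

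We now show that these numbers are the asymptotic coefficients of $\beta$ whenever no amplitude vanishes. Fix $n\ge2$; in this argument constants may depend on $n$. Put $g=\lceil\ln^2\epsilon\rceil$ and $\eta=|q|^{g/2}$, so that $\eta$ is smaller than any power of $\epsilon$.

Group consecutive errors into one *cluster* when their gap is at most $g$. A *cycle* runs from the first error of a cluster $\mathcal C$ until just before the next cluster. The cycles are independent and identically distributed. The matrix of a cycle is $A^kW_{\mathcal C}$ with $k\ge g$, and its duration $\tau$ and cluster size obey

$$
\langle\tau\rangle^{-1}=\epsilon(1-\epsilon)^g,\qquad \langle\tau^2\rangle=O(\epsilon^{-2}),\qquad \operatorname{Prob}(|\mathcal C|>n)\le(g\epsilon)^n.
$$

Call a vector $\xi\neq0$ *aligned* if $|\xi_2|\le\eta|\xi_1|$. If $|\mathcal C|\le n$ and $|e_1^{\mathsf T}W_{\mathcal C}\xi|\ge c\|\xi\|$ for a fixed $c>0$, then for small $\epsilon$ the vector is aligned at the end of the cycle. This has two consequences.

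First, since $\mu_n>0$, an aligned vector stays aligned through a cycle with $|\mathcal C|\le n$, and its logarithmic norm increases by $f(\mathcal C)+O(\eta)$. Second, the rows $e_1^{\mathsf T}B$ and $e_1^{\mathsf T}B^2$ are linearly independent. Any vector is therefore aligned by one of the clusters $\{0\}$ and $\{0,1\}$, each of which has probability at least $\epsilon/2$.

The probability $p_j$ that the vector is not aligned at the start of cycle $j$ thus satisfies $p_{j+1}\le(1-\epsilon/2)p_j+(g\epsilon)^n$. So a late cycle starts unaligned, or has more than $n$ errors, with probability $O(g^n\epsilon^{n-1})$. In every cycle the logarithmic norm changes by $O(\tau)$. By the Cauchy–Schwarz inequality, these exceptional cycles affect the mean gain by $O(\epsilon^{-1}g^{n/2}\epsilon^{(n-1)/2})$. The Cesàro limit of the mean gains is $(\beta-\beta_0)\langle\tau\rangle$, by the law of large numbers and uniform integrability. Hence

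$$
\beta-\beta_0=\epsilon(1-\epsilon)^g\big\langle f(\mathcal C)\,\mathbf 1_{|\mathcal C|\le n}\big\rangle+O(\epsilon^{n/2-1}).\tag{11}
$$

The prefactor is the probability that a cluster starts at a given site of the two-sided error process. Expanding $f$ in connected weights, the main term in (11) is therefore

$$
\sum_{\min T=0,\ |T|\le n}U(T)\operatorname{Prob}(T\text{ lies in a cluster of at most }n\text{ errors}).
$$

For $\ell(T)\le g$, this probability differs from $\epsilon^{|T|}$ by at most $(n+1)\epsilon(g\epsilon)^n$. The sets with $\ell(T)>g$ have total absolute weight $O(\eta)$, by (10). Consequently $\beta=\sum_{j\le n}\beta_j\epsilon^j+O(\epsilon^{n/2-1})$. Since $n$ is arbitrary, (2) holds to all orders.

Convergence requires a Diophantine condition. Suppose that for some $0<c\le1$ and all nonempty $S$,

$$
|a(S)|\ge c^{|S|}\,|q|^{\ell(S)/4}.\tag{12}
$$

Then (10) gives $|U(S)|\le(C/c^2)^n|q|^{\ell(S)/2}$ for $|S|=n$. Summing over the $n-1$ gaps shows that $\sum_{\min S=0}|U(S)|\epsilon^{|S|}$ is finite for small $\epsilon$.

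It remains to identify the sum $\sigma=\sum_{n\ge1}\beta_n\epsilon^n$. Let $\omega$ be the random set of errors, and $W_L$ the product over the trials $1,\dots,L$. We have $f(\omega\cap[1,L])=\sum_{S\subset\omega\cap[1,L]}U(S)$. By the ergodic theorem, $f(\omega\cap[1,L])/L\to\sigma$ in probability, since the sets that cross the right endpoint contribute $o(L)$ in mean. As $|(W_L)_{11}|\le\|W_L\|$, we get $\sigma\le\beta-\beta_0$.

Conversely, $X$ and $Y$ are invertible, so some entry of $XW_LY$ has magnitude at least $\|W_L\|/C$. The two adjacent trials select this entry with probability at least $\epsilon^2$. Thus $f(\omega\cap[0,L+1])\ge\ln\|W_L\|-\ln C$ with probability bounded below, and $\sigma\ge\beta-\beta_0$.

We conclude that *under (6) and (12), the series converges to $\beta(\epsilon)$ for small $\epsilon$.* In view of (5), this completes the proof of (I).

Next we construct rules for which the series diverges. The *order* of a resonance is the least size of a set whose amplitude vanishes. Let $t_0$ have order $n$, with $a(S_0)=0$ at $t_0$ and $|S_0|=n$. We need three facts.

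*A punctured neighborhood of $t_0$ lies in $O_n$.* Near $t_0$, $\mu_{n-1}$ is bounded below. For $|S|=n\ge2$, the identity (8) with $T=S^\circ$ shows that $a(S)\ne0$ there once $\ell(S)$ is large. Up to translation, finitely many sets remain. Each amplitude is a polynomial in $t$ that equals $1$ at $t=1$, so its zeros are isolated.

*As $t\to t_0$, $\beta_n\to-\infty$.* For $n=1$ this is explicit. For $n\ge2$, the only term of (9) that involves $n$ errors has $T=S^\circ$, and it enters with a plus sign. By (8) and the inequality $\ln|1+x|\le|x|$, it is at most $C^n\mu_{n-1}^{-2}|q|^{\ell(S)}$. Every other term obeys this bound in absolute value. So the weights $U(S)$ have a summable upper bound that is uniform near $t_0$, while $U(S_0)=f(S_0)+O(1)\to-\infty$.

*Resonances of order $n+1$ accumulate at $t_0$.* Let $W$ be the product for $S_0$, and add one more error after $k$ normal trials. The new amplitude is

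$$
P_0(t)+q^kP_1(t),\qquad P_0=B_{11}W_{11},\quad P_1=B_{12}W_{21}.
$$

The polynomial $P_0$ vanishes at $t_0$, but not identically. Also $P_1(t_0)\ne0$, because $W$ is invertible.

For $d=1$, the ratio $P_0/P_1$ takes near $t_0$ all small values of at least one sign. As $q<0$, it takes the value $-q^k$ for all large $k$ of one parity. For $d=2$, Hurwitz's theorem provides a complex zero near $t_0$ for all large $k$, and this zero is real because $K$ is symmetric. In both cases we obtain real zeros that tend to $t_0$ and differ from it. By the first fact, they have order exactly $n+1$.

Now start from any resonance, of order $n_0$. The three facts give a closed interval $I_{n_0}\subset O_{n_0}$, as near to it as we like, on which $\beta_{n_0}<-c_{n_0}$ and whose interior contains a resonance of order $n_0+1$. Repeating the step gives nested closed intervals $I_n\subset O_n$ with $\beta_n<-c_n$ on $I_n$. A common point of these intervals is nonresonant and satisfies the inequality for all $n\ge n_0$.

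Starting from the first-order resonance $t=1-\sqrt5$ gives (3). Density follows from the density of the resonances. Finally, each open set $\bigcup_{n>N}\{t\in O_n:\beta_n<-c_n\}$ is then dense in $[-4,0]$, and the intersection over $N$ is the required $G_\delta$ set. This proves (II).

We turn to (III). For $d=2$, put $E=-1/s$, so that

$$
|a(S)|=|s|^{|S|}\prod_\kappa|E-\kappa|,\tag{13}
$$

with $\kappa$ running over the eigenvalues of $K_S$. It is easy to keep a typical $E$ exponentially far from each eigenvalue. That is not enough, since (12) concerns a product of $|S|$ such distances and must hold for every $S$. We handle all sets at once, by an induction on scales in the spirit of multiscale analysis [14]. The only input is that eigenvalue counts are almost subadditive, so we state the estimate in general form.

*Suppose that each finite word $w$ in the letters $A,B$, of length $|w|$ and with $m(w)$ letters $B$, is assigned at most $m(w)$ real numbers, called its levels and counted with multiplicity. Suppose that for a constant $D$, the number of levels in any interval $I$ satisfies*

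$$
N(uv,I)\le N(u,I)+N(v,I)+D\tag{14}
$$

*for all words $u,v$. Then for all real $E$ outside a set of Hausdorff dimension zero, and every $\delta>0$, there is a constant $\Gamma$ such that*

$$
\prod_{\text{levels }\kappa\text{ of }w}\min(1,|E-\kappa|)\ \ge\ 2^{-\Gamma m(w)-\delta|w|}\qquad\text{for every }w.\tag{15}
$$

To prove this, fix $\delta$ and an integer $M\ge2$. By translation we may take $E\in[0,1)$. Set

$$
h_k=M^k,\qquad \alpha=\frac1{(5D+3)M},\qquad y=2^{-\alpha\delta/M}.
$$

A *$k$-cell* is a half-open dyadic interval of length $2^{-h_k}$. Let $N_k(w)$ count the levels of $w$ in the $k$-cell containing $E$ and in its two neighbors. These tripled cells are nested. Define

$$
H_k(w)=\sum_{j<k}h_jN_j(w)+2h_kN_k(w).
$$

The doubled last term is a reserve, which will be spent in passing to the next scale. Since $\sum_{j<k}h_j\le h_k$, we have $H_k(w)\le3h_km(w)$ and

$$
H_k(uv)\le H_k(u)+H_k(v)+3Dh_k,\qquad H_{k+1}=H_k-h_kN_k+2h_{k+1}N_{k+1}.\tag{16}
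$$

If $k$ is the first index for which a level is not counted by $N_k$, its distance from $E$ is at least $2^{-h_k}$. Either $h_k=1$, or $h_k=Mh_{k-1}$ and the level is counted by $N_{k-1}$. Hence, for any $k_0$,

$$
-\log_2\prod_\kappa\min(1,|E-\kappa|)\le m(w)+M\sup_{k\ge k_0}H_k(w).\tag{17}
$$

The supremum is infinite if $E$ is itself a level.

Take any $k_0$ large enough that $\alpha h_{k_0}\ge1$ and $\sum_{k>k_0}2^{-\alpha h_k}\le(1-y)/4$. Put $z=(1-y)2^{-3\alpha h_{k_0}-1}$, and give each word the multiplicative weight $p(w)=y^{|w|}z^{m(w)}$. Consider the sums over all words

$$
Z_k=\sum_wp(w)\,2^{\alpha H_k(w)},\qquad
Q_k=\sum_wp(w)\,2^{\alpha[H_k(w)-h_kN_k(w)]}\,N_{k+1}(w).
$$

The first depends on $E$ only through its $k$-cell, and the second only through its $(k+1)$-cell. The choice of $z$ ensures that

$$
Z_{k_0}\le\sum_{L\ge0}y^L\left(1+\frac{1-y}2\right)^L\le\frac2{1-y}.\tag{18}
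$$

Fix $k\ge k_0$ and a $k$-cell, and sum $Q_k$ over the $(k+1)$-cells inside it. The counts $N_{k+1}(w)$ add up to at most $3N_k(w)$, and $N_k2^{-\alpha h_kN_k}\le1$. The total is therefore at most $3Z_k$.

Call a $(k+1)$-cell *bad* if $Z_k<\infty$ and $Q_k>2^{-h_k}Z_k$. Each $k$-cell contains at most $3\cdot2^{h_k}$ bad cells, so $[0,1)$ contains at most $3\cdot 2^{2h_k}$. Their length is $2^{-Mh_k}$. Summing over all scales,

$$
\sum_{\text{bad cells}}(\text{length})^{3/M}\le3\sum_{k\ge k_0}2^{-h_k}.\tag{19}
$$

Suppose now that $E$ lies in no bad cell. Given a word $w$, remove its shortest initial segment with $N_{k+1}\ge1$, and repeat as long as possible. This yields $w=w_1\cdots w_rw'$ with $r\ge0$ and $N_{k+1}(w')=0$. Each $w_i$ is a word with $N_{k+1}=0$ followed by one letter, so (14) gives $1\le N_{k+1}(w_i)\le D+1$. By (16),

$$
H_{k+1}(w)\le H_k(w')+\sum_{i=1}^r\big[H_k(w_i)-h_kN_k(w_i)+(5D+2)h_{k+1}\big].
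$$

We sum over all such factorizations and use $(5D+3)\alpha h_{k+1}=h_k$. Provided $Z_k<\infty$, we obtain

$$
Z_{k+1}\le Z_k\sum_{r\ge0}\left(2^{(5D+2)\alpha h_{k+1}}Q_k\right)^r\le Z_k\sum_{r\ge0}\left(2^{-\alpha h_{k+1}}Z_k\right)^r.
$$

Whenever the last series converges, this reads

$$
\frac1{Z_{k+1}}\ge\frac1{Z_k}-2^{-\alpha h_{k+1}}.\tag{20}
$$

By (18) and the choice of $k_0$, induction shows that the series always converges and that $Z_k\le4/(1-y)$ for all $k\ge k_0$.

Every single term of $Z_k$ obeys the same bound. Taking logarithms gives $MH_k(w)\le\delta|w|+\Gamma'[m(w)+1]$, with $\Gamma'$ independent of $k$ and $w$. Together with (17) this is (15), the words with $m(w)=0$ being trivial.

The set of $E\in[0,1)$ for which (15) fails for every $\Gamma$ is thus covered by the bad cells, for every choice of $M$ and of large $k_0$. Letting $k_0\to\infty$ in (19) shows that its dimension is at most $3/M$, and $M$ is arbitrary. A union over $\delta=1,\frac12,\frac13,\dots$ finishes the proof of the estimate.

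To apply it with $d=2$, let $S$ be the set of positions of the letters $B$ in $w$, and take the eigenvalues of $K_S$ as levels. When $S$ is split into a left and a right part, the off-diagonal block of $K_S$ has rank at most one. Removing this block and its transpose is a symmetric perturbation with at most one positive and one negative eigenvalue. By interlacing, the number of eigenvalues in a half-line changes by at most one. So (14) holds with $D=2$.

Choose $2^{-\delta}=|q|^{1/4}$ and take the word of length $\ell(S)+1$ that spans $S$. Then (13) and (15) give the Diophantine condition (12). The change of variable from $E$ to $t$ is a Möbius map and preserves dimension zero. This proves (III).

The same estimate applies to other models. Consider first the Anderson–Bernoulli chain

$$
\psi_{j+1}+\psi_{j-1}+v\,\mathbf 1_{j\in\omega}\,\psi_j=E\psi_j ,
$$

where each site belongs to $\omega$ independently with probability $\epsilon$. *For each real $v\ne0$, and all real $E$ with $|E|>2$ outside a set of dimension zero, the Lyapunov exponent is a convergent power series in $\epsilon$ near $\epsilon=0$.*

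The substitution $\psi_j\to(-1)^j\psi_j$ lets us assume $E=\rho+\rho^{-1}$ with $0<\rho<1$. The derivation of (4) then gives (6) with $q=\rho^2$, and

$$
a(S)=\det(I-vG_S),\qquad G(i,j)=\frac{\rho^{|i-j|}}{\rho^{-1}-\rho}.
$$

Here $G$ is the positive definite resolvent of the free chain. For $v<0$ we have $a(S)\ge1$, so let $v>0$ and fix a compact interval $J\subset(2,\infty)$.

Since $dG/dE=-G^2\le-(E+2)^{-2}$, the ordered eigenvalues $\kappa_i(E)$ of $G_S$ decrease on $J$ at a rate bounded below independently of $S$. Take as levels the solutions $E_i\in J$ of $v\kappa_i(E_i)=1$. For $E$ interior to $J$, the factor $|1-v\kappa_i(E)|$ is at least $c\min(1,|E-E_i|)$, or at least $c$ if there is no such solution, where $c>0$ does not depend on $S$. The number of levels in an interval is a difference of two half-line eigenvalue counts of $G_S$, so (14) again holds with $D=2$. Hence (12) follows as before.

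A second extension concerns arbitrary impurity matrices. *For every hyperbolic matrix in $SL_2(\mathbb R)$ and Haar-almost every impurity matrix in $SL_2(\mathbb R)$, the Lyapunov exponent is a convergent power series in the impurity probability near zero.*

Normalize as in (6), so that $q>0$, and consider a family $B=R_\theta B_0$, where $R_\theta$ is the rotation by $\theta$ and $\det B_0>0$. The condition $B_{12}B_{21}\ne0$ excludes at most two angles in $[0,\pi)$. Lift the actions of $A$ and $B_0$ on lines to increasing maps of $\mathbb R$ that commute with translation by $\pi$, and lift $R_\theta$ to translation by $\theta$.

Let $\phi_w(\theta)$ be the image of $0$ under a word $w$ with $m\ge1$ impurities. It is continuous and strictly increasing, and it gains $m\pi$ when $\theta$ gains $\pi$. So the amplitude has exactly $m$ zeros $\theta_i\in[0,\pi)$, which we take as levels. Their number in a subinterval is within one of the increment of $\phi_w/\pi$. Every increasing lift $\chi$ satisfies $|\chi(x)-x-\chi(0)|\le\pi$, which gives $|\phi_{uv}-\phi_u-\phi_v|\le\pi$. Hence (14) holds with $D=5$.

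The amplitude is homogeneous of degree $m$ in $\cos\theta$ and $\sin\theta$, so it equals $b_w\prod_i\sin(\theta-\theta_i)$. To bound $b_w$, write $R_\theta=e^{i\theta}\zeta\zeta^*+e^{-i\theta}\bar\zeta\bar\zeta^*$ with $\zeta=(1,-i)^{\mathsf T}/\sqrt2$. The coefficient of $e^{im\theta}$ in the amplitude is

$$
(e_1^{\mathsf T}\zeta)\,(\zeta^*B_0e_1)\prod_{j=1}^{m-1}\zeta^*B_0A^{k_j}\zeta ,
$$

where $k_j+1$ are the gaps. For a real matrix $V$ with positive determinant, $4|\zeta^*V\zeta|^2=\sum V_{ij}^2+2\det V\ge\|Ve_1\|_2^2$. Since $Ae_1=e_1$, we find $|b_w|\ge\|B_0e_1\|_2^m$.

For $0<\theta<\pi$ we also have $|\sin(\theta-\theta_i)|\ge c(\theta)|\theta-\theta_i|$. Thus (15) implies (12) outside a set of angles of dimension zero, and Fubini's theorem gives the claim.

We return last to $d=1$. The matrix $K$ is now not symmetric, interlacing is unavailable, and we can only bound the factors in (13) one at a time. The result has an essentially quadratic exponent, as in the work of Kaloshin and Rodnianski on words in rotations [15].

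Up to translation, at most $n^{3n}$ nonempty sets have at most $n$ elements and all gaps at most $n^3$. Surround each of their eigenvalues by a disk of radius $e^{-n\ln^2n}$. The points $E$ that lie in such disks for infinitely many $n$ form a set of dimension zero. For any other $E=-1/s$ and all large $n$, these sets have $|a(S)|\ge\min(1,|s|)^ne^{-n^2\ln^2n}$. Shortening all longer gaps to $n^3$ changes an amplitude by at most $C^n|q|^{n^3}$. Therefore $\mu_n\ge e^{-2n^2\ln^2n}$ for large $n$.

Put $L=\lceil C'n^2\ln^2n\rceil$ with $C'$ large. By (10), the sets with $\ell(S)>L$ have $|U(S)|\le|q|^{\ell(S)/2}$ and contribute at most $C^n$ to $\beta_n$. There are $\binom L{n-1}$ other sets, and each has $|U(S)|\le2^nCL$ by (7). This gives the bound $|\beta_n|\le(Cn\ln^2n)^n$ stated earlier.

To summarize, for the rule (1) the expansion in the number of errors exists at every nonresonant $t$, but nonresonance alone imposes no bound on any of its coefficients. When errors occur at every second step, the values of $t$ with no convergent expansion resemble the Liouville numbers: they are generic in $[-4,0]$ in the sense of Baire, yet have Hausdorff dimension zero. The loss from near-resonances stays under control because the cost of each new scale, in (20), is summable.

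Several questions remain. Does the series converge for almost every $t$ when errors are allowed at every step? Does it converge for every nonresonant rational $t$? Is the Diophantine condition (12) necessary for convergence?

---

[1] E. Ben-Naim and P. L. Krapivsky, *Weak disorder in Fibonacci sequences*, arXiv:cond-mat/0603117 (2006).

[2] D. Ruelle, Adv. Math. **32**, 68 (1979).

[3] Y. Peres, in *Lyapunov Exponents*, Lecture Notes in Math. **1486** (Springer, 1991), p. 64.

[4] A. Amorim, M. Durães, and A. Melo, Ergodic Theory Dynam. Systems **46**, 1653 (2026).

[5] A. Thiam, arXiv:2604.25168 (2026).

[6] Y. Kifer, Z. Wahrsch. Verw. Gebiete **61**, 83 (1982).

[7] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[8] F. Klopp, Random Oper. Stochastic Equations **3**, 315 (1995).

[9] H. Schulz-Baldes, *Low density expansion for Lyapunov exponents*, arXiv:math-ph/0607027 (2006).

[10] H. Cremer, Math. Ann. **98**, 151 (1928).

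[11] C. L. Siegel, Ann. of Math. **43**, 607 (1942).

[12] H. Furstenberg and Y. Kifer, Israel J. Math. **46**, 12 (1983).

[13] M. Goldstein and W. Schlag, Ann. of Math. **154**, 155 (2001).

[14] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

[15] V. Kaloshin and I. Rodnianski, Geom. Funct. Anal. **11**, 953 (2001).
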